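# Strongly Polynomial Separation for a Superclass of the Circular Inequalities of the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli, Letchford and Miller gave a strongly polynomial separation algorithm for the *Simple Plant Location Problem* that covers all replicated circulant inequalities. We give one for a larger family, which contains every valid *circular* inequality. An inequality with non-negative coefficients is circular if its facilities can be arranged in a cycle so that, for each client, those whose coefficient reaches any given positive threshold are consecutive. Neither the facilities nor their order need be known. The class includes all replicated *strengthened* circulant inequalities. It also includes, on large enough instances, facets that the earlier method misses even when its disjunctions range over any fixed number of clients. Our algorithm solves a single linear program of polynomial size. In addition, we give a shortest-path routine that finds a valid inequality at least as violated as every replicated odd cycle inequality.

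**Keywords:** facility location; polyhedral combinatorics; separation; lift-and-project

## 1 Introduction

In the *Simple Plant Location Problem* (SPLP), there is a set $I$ of $m$ facilities and a set $J$ of $n$ clients. Opening facility $i$ costs $f_i$, and serving client $j$ from it costs $c_{ij}$. One seeks a cheapest way to serve all clients from open facilities. The standard formulation, due to Balinski [2], is:

$$
\begin{aligned}
\min\quad & \textstyle\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i && &(1)\\
\text{s.t.}\quad & \textstyle\sum_{i\in I}x_{ij}=1 && (j\in J) &(2)\\
& x_{ij}\le y_i && (i\in I,\ j\in J) &(3)\\
& (x,y)\in\{0,1\}^{mn+m}. && &(4)
\end{aligned}
$$

Many facets of the associated polytope are known, but few families of them can be separated in polynomial time. The most general result that we know for inequalities with unboundedly many clients and facilities is Theorem 6 of Galli, Letchford and Miller [10]. It gives strongly polynomial separation for a family containing the replicated circulant inequalities. Those inequalities define facets only in one special case. They are dominated by the replicated strengthened circulant inequalities, which that theorem does not cover.

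Our main result (Theorem 3) extends that theorem to *all* valid circular inequalities, with arbitrary non-negative coefficients. The algorithm solves one LP with $\mathcal O(m^3n^3)$ variables and constraints. For a subclass that contains the replicated strengthened circulant inequalities, $\mathcal O(m^2n^2)$ suffice (Theorem 2). As in [10], we separate exactly over a superclass, so the inequality returned need not itself be circular. The LPs are large, and our claims are theoretical.

The algorithm in [10] treats the disjunctions of different clients independently. We link them by symmetry constraints. A single disjunction may then fail to imply a given inequality, but we show that the shortfall is recovered from the other clients' disjunctions.

Section 2 reviews earlier work. Section 3 defines two relaxations and shows how to separate over them. Section 4 proves that they imply the circular inequalities, and Section 5 shows that the gain over [10] is strict. Section 6 gives the combinatorial routine for replicated odd cycle inequalities, and Section 7 lists some open questions.

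We write $z$ for a pair $(x,y)$, $P(m,n)$ for the convex hull of the solutions to (2)–(4), and $R$ for the feasible region of the LP relaxation. We use $x(i,j)$ and $x_{ij}$ interchangeably. For $N\subseteq I$, we put $x(N,j)=\sum_{i\in N}x_{ij}$ and $y(N)=\sum_{i\in N}y_i$.

## 2 Literature Review

We restrict attention to the inequalities, algorithms and tools that bear on our results.

### 2.1 Valid inequalities

Let $1<q<p$, and write $p=kq+r$ with $0<r<q$. Take distinct clients $t_1,\dots,t_p$ and disjoint non-empty facility sets $S_1,\dots,S_p$ with union $S$. Put $N_j=S_{j-q+1}\cup\dots\cup S_j$, with indices modulo $p$. The *replicated circulant* inequality is

$$\sum_{j=1}^p x(N_j,t_j)\le y(S)+p-\lceil p/q\rceil. \tag{5}$$

The case of singleton sets is due to Cornuéjols *et al.* [7], and replication to Cho *et al.* [6]. The inequality defines a facet only when $p=q+1$ (see [10]). When $q=2$, it is called a *replicated odd cycle* inequality.

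Galli *et al.* (see [10, 11]) showed that (5) is dominated by the *replicated strengthened circulant* inequality

$$\sum_{j=1}^p x(N_j,t_j)\le r\,y(S)+k(q-r). \tag{6}$$

This remains valid for any sets $N_j\subseteq S$ such that each facility of $S$ lies in exactly $q$ of them. It is then called an *aggregated mixed-integer rounding* (AMIR) inequality.

### 2.2 Separation

Caprara and Fischetti [5] separated the odd cycle inequalities without replication. The 3-client inequalities of [6] were separated in [10] and in Galli and Letchford [9]. The AMIR inequalities are treated in [10], but only when the client set or the facility set is fixed in advance.

Theorem 6 of [10] follows the disjunctive approach of Balas [1] and Letchford [13]. For $T\subseteq J$, let $D(T)$ be the convex hull of the points of $R$ in which each client of $T$ is assigned to a single facility. Let $D_\kappa$ be the intersection of the sets $D(T)$ with $|T|=\kappa$. It is proved in [10] that (5) is valid for $D_1$, and that one can separate over $D_1$ in strongly polynomial time.

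### 2.3 Circular matrices

Bartholdi *et al.* [3] observed that covering problems with circular rows become network problems once the sum of the variables is fixed. Eisenbrand *et al.* [8] used such slices, and circuits in an auxiliary digraph, to describe packing polytopes of circular matrices. Bianchi *et al.* [4] did the same for covering polyhedra, and showed that reverse row arcs are not needed when the right-hand side is uniform.

In these results the matrix and its cyclic order are given. In our setting they are hidden in the inequality being sought, and clients may be left uncovered. Lemma 2 below is a probabilistic form of the observation in [3]. The slices and the digraph in Proposition 3 are adapted from [4, 8].

## 3 Two Linked Disjunctive Relaxations

### 3.1 The relaxations

For $\lambda\ge0$, the set $\lambda R$ is described by the constraints of $R$ with the constant $1$ replaced by $\lambda$. Below, $e$ and $e'$ range over $I\times J$, and $j$ ranges over $J$.

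Let $Q_1$ be the set of $z\in R$ for which there are vectors $z^e=(x^e,y^e)$ such that

$$z^e\in x(e)R,\qquad x^e(e)=x(e),\qquad \sum_{i\in I}z^{(i,j)}=z, \tag{7}$$

$$x^e(e')=x^{e'}(e). \tag{8}$$

Let $Q_2$ be the set of $z\in R$ for which (7) and (8) can be satisfied together with

$$z^{ee'}\in x^e(e')R,\qquad x^{ee'}(e)=x^{ee'}(e')=x^e(e'),\qquad \sum_{i\in I}z^{e(i,j)}=z^e,\qquad z^{ee'}=z^{e'e}, \tag{9}$$

for some further vectors $z^{ee'}=(x^{ee'},y^{ee'})$.

All of these constraints are linear. An integer solution satisfies them with $z^e=x(e)z$ and $z^{ee'}=x(e)x(e')z$. Also, (7) alone says that $z\in D_1$. Hence

$$P(m,n)\subseteq Q_2\subseteq Q_1\subseteq D_1.$$

The constraints are among those implied by the first two levels of the hierarchy of Sherali and Adams [16], and (8) is the symmetry condition of Lovász and Schrijver [14]. Our contribution is to determine a large class of inequalities that they imply.

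### 3.2 Separation over the relaxations

We need one known result.

**Theorem 1 (Tardos [17])** *Linear programs whose constraint matrices have entries in $\{0,1,-1\}$ can be solved in strongly polynomial time, for arbitrary rational objectives and right-hand sides.*

**Proposition 1** *The separation problems for the inequalities valid for $Q_1$, and for those valid for $Q_2$, can be solved in strongly polynomial time. Each needs one LP, with $\mathcal O(m^2n^2)$ and $\mathcal O(m^3n^3)$ variables and constraints, respectively.*

**Proof.** Write the defining system, including the constraints of $R$, as $Gw\le Bz+g$, where $w$ collects the auxiliary variables. The system has the stated size, and $G$ has entries in $\{0,1,-1\}$. Given a point $z^*$, use Theorem 1 to solve

$$\min\{u^T(Bz^*+g):\ u^TG=0,\ 0\le u\le 1\}.$$

By Farkas' lemma, the minimum is zero if and only if $z^*$ lies in the relaxation. Otherwise an optimal $u$ gives the inequality $u^T(Bz+g)\ge0$, which is valid for the relaxation and violated by $z^*$. □

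## 4 Separation for Circular Inequalities

Subsection 4.1 defines the inequalities and derives two bounds on their slack. Subsection 4.2 deals with $Q_1$, and Subsections 4.3 and 4.4 with $Q_2$.

### 4.1 Definitions and two bounds

Consider an inequality

$$\sum_{i\in S}\sum_{j\in J}\alpha_{ij}x_{ij}\le\sum_{i\in S}\beta_iy_i+\gamma, \tag{10}$$

where $S\subseteq I$ and $\alpha,\beta\ge0$. Its *level sets* are the non-empty sets $\{i\in S:\alpha_{ij}\ge\theta\}$, for $j\in J$ and $\theta>0$. Given a cyclic order of $S$, an *arc* is a non-empty set of consecutive facilities, possibly $S$ itself.

We call (10) *circular* if, in some cyclic order of $S$, all level sets are arcs. We call it *unnested* if the order can be chosen so that, in addition, no level set other than $S$ contains another level set together with both of the facilities adjacent to it. The inequalities (5) and (6) are unnested, since each of their level sets consists of exactly $q$ consecutive blocks $S_h$.

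Number the facilities of $S$ as $1,\dots,s$ in cyclic order. For integers $\ell<\rho\le\ell+s$, let $(\ell,\rho]$ denote the arc $\{\ell+1,\dots,\rho\}$, read modulo $s$. Adding a multiple of $s$ to both ends gives another *representation* of the same arc.

Splitting the coefficients of each client into levels puts a circular inequality into *row form*:

$$L(z):=\gamma+\beta^Ty-\sum_{a\in\mathcal A}\pi_a\,x(N_a,j_a)\ \ge\ 0. \tag{11}$$

Here each *row* $a$ has a client $j_a$, an arc $N_a=(\ell_a,\rho_a]$ and a weight $\pi_a>0$. Several rows may share a client. We will work with arbitrary row forms that have $\beta\ge 0$ and satisfy

$$\Lambda(y):=\gamma+\beta^Ty-\sum_{a\in\mathcal A}\pi_a\min\{1,y(N_a)\}\ \ge\ 0\qquad (y\in\mathbb Z_+^S). \tag{12}$$

**Lemma 1** *Let (10) be circular and valid for $P(m,n)$. If $S\ne I$, the row form given by its level sets satisfies (12). If $S=I$, it satisfies (12) for all $y\ne0$.*

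**Proof.** Given $y$, open the facilities in its support and all facilities outside $S$. Assign each client $j$ to an open facility with largest $\alpha_{ij}$, taking $\alpha_{ij}=0$ outside $S$. The level sets of one client form a chain, so $x(N_a,j_a)=\min\{1,y(N_a)\}$ for every row $a$. The claim follows from validity and $\beta\ge0$. □

For an integer $o$, an *$o$-interval* is a set of consecutive terms of the list $o+1,\dots,o+s$, read modulo $s$.

**Lemma 2** *Suppose that (12) holds, and let $y\in\mathbb R_+^S$.*

1. *If $y(S)$ is an integer, then $\Lambda(y)\ge0$.*
2. *If $y_i=1$ for some $i\in S$, then $\Lambda(y)\ge0$. This needs (12) only for non-zero vectors.*
3. *If $o$ is an integer and $N_a'\subseteq N_a$ is an $o$-interval for each $a$, then $\sum_a\pi_a\min\{1,y(N'_a)\}\le\gamma+\beta^Ty$.*

**Proof.** Let $\xi$ be uniform on $[0,1)$. For $h=1,\dots,s$, put

$$\hat y_{o+h}=\lfloor \xi+y_{o+1}+\dots+y_{o+h}\rfloor-\lfloor \xi+y_{o+1}+\dots+y_{o+h-1}\rfloor .$$

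Then $\hat y\in\mathbb Z_+^S$ has mean $y$. For each $o$-interval $N$, the value $\hat y(N)$ is the floor or the ceiling of $y(N)$. Hence $\min\{1,\hat y(N)\}$ has mean $\min\{1,y(N)\}$. Applying (12) to $\hat y$ and taking means gives part 3.

For the other parts, it is enough that this identity of means holds for every arc $N$. In part 1, we always have $\hat y(S)=y(S)$, and an arc that is not an $o$-interval is the complement of one. In part 2, take $o=i$. Arcs that avoid $i$ are $o$-intervals. For the other arcs both minima equal $1$, because $\hat y_i=1$ always. □

**Lemma 3** *Suppose that (12) holds, and let $z\in R$. If $y_i=1$ for some $i\in S$, then*

$$L(z)\ge\sum_{a:\,i\in N_a}\pi_a\big(1-x(N_a,j_a)\big)\ge0. \tag{13}$$

*Whether or not such an $i$ exists, any $o$-intervals $N_a'\subseteq N_a$ give*

$$L(z)\ge-\sum_a\pi_a\,x(N_a\setminus N_a',j_a). \tag{14}$$

**Proof.** Every $N\subseteq S$ satisfies $x(N,j)\le\min\{1,y(N)\}$. For (13), write

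$$L(z)=\Lambda(y)+\sum_a\pi_a\big(\min\{1,y(N_a)\}-x(N_a,j_a)\big)$$

and use part 2 of Lemma 2. For (14), use part 3. □

Given a solution of (7), put $L^e=x(e)\,L\big(z^e/x(e)\big)$, with $L^e=0$ if $x(e)=0$. Define $L^{ee'}$ from $z^{ee'}$ and $x^e(e')$ in the same way. Since $L$ is affine, we have $L(z)=\sum_iL^{(i,j)}$ for every client $j$. Likewise, (9) gives $L^e=\sum_iL^{e(i,j)}$.

This settles the case $S=I$. There, (13) gives $L^e\ge0$ for every $e$, so every valid circular inequality with $S=I$ is valid for $Q_1$. From now on we may assume (12) in full.

### 4.2 Unnested inequalities

Fix $z\in Q_1$ and a solution of (7) and (8). For rows $a,b$ and a facility $i$, define

$$\mu(i,a,b)=\sum_{g\in I\setminus N_b}x^{(i,j_a)}(g,j_b)=\sum_{g\in I\setminus N_b}x^{(g,j_b)}(i,j_a).$$

The two sums agree by (8). One can think of $\mu(i,a,b)$ as the probability that $j_a$ is served by $i$ while $j_b$ is served from outside $N_b$. Put

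$$M=\sum_{a,b\in\mathcal A}\pi_a\pi_b\sum_{i\in N_a\cap N_b}\mu(i,a,b).$$

**Lemma 4** *Suppose that (12) holds. Then $L(z)\ge0$, provided that*

$$\sum_b\pi_b\sum_{g\in I\setminus N_b}L^{(g,j_b)}\ \ge\ -M. \tag{15}$$

**Proof.** If there are no rows, the claim follows from $\beta\ge 0$ and (12). Otherwise, let $i\in N_b$. If $x(i,j_b)>0$, then facility $i$ is fully open in the point $z^{(i,j_b)}/x(i,j_b)$. So (13) gives

$$L^{(i,j_b)}\ge\sum_{a:\,i\in N_a}\pi_a\,\mu(i,b,a).$$

If $x(i,j_b)=0$, both sides vanish. Multiplying by $\pi_b$ and summing yields $\sum_b\pi_b\sum_{i\in N_b}L^{(i,j_b)}\ge M$. Adding (15), we obtain $\big(\sum_b\pi_b\big)L(z)\ge0$. □

We can now give our first separation result.

**Theorem 2** *Every unnested circular inequality that is valid for $P(m,n)$ is valid for $Q_1$. Thus, one LP with $\mathcal O(m^2n^2)$ variables and constraints solves, in strongly polynomial time, the separation problem for a family of valid inequalities that includes all replicated strengthened circulant inequalities (6).*

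**Proof.** Fix a row $b$ and put $o=\rho_b$. If $N_a$ is an $o$-interval, let $N_a'=N_a$. Otherwise $N_a\neq S$, and $N_a$ has a representation with $\ell_a<o<\rho_a$. Since the inequality is unnested, $\ell_a\ge\ell_b$. Let $N_a'=(o,\rho_a]$, so that $N_a\setminus N_a'=(\ell_a,o]\subseteq N_a\cap N_b$.

Applying (14) to each vector $z^{(g,j_b)}$ with $g\notin N_b$, after scaling, we get

$$\sum_{g\in I\setminus N_b}L^{(g,j_b)}\ge-\sum_a\pi_a\sum_{i\in N_a\cap N_b}\mu(i,a,b).$$

Multiplying by $\pi_b$ and summing over $b$ gives (15). Lemma 4 and Proposition 1 complete the proof. □

### 4.3 Chained inequalities

The last proof fails when one arc extends beyond another on both sides. We get round this by using two rows at a time.

Call a row form *chained* if none of its arcs is $S$, and there is a permutation $b\mapsto b^+$ of the rows with $\pi_{b^+}=\pi_b$ and the following property. For each $b$, the arcs $N_b$ and $N_{b^+}$ have representations such that:

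- **(C1)** $\ell_b\le\ell_{b^+}\le\rho_b$;
- **(C2)** no arc $N_a$ has a representation with $\ell_a<\ell_b$ and $\rho_a>\rho_{b^+}$.

**Proposition 2** *A chained row form that satisfies (12) is valid for $Q_2$.*

**Proof.** We first split each intersection $N_a\cap N_b$ into two parts. Given $i\in N_a\cap N_b$, take the representations of the two arcs that contain the integer $i$. Put $i$ in $N^1_{ab}$ if $\ell_a\ge\ell_b$, and in $N^2_{ab}$ otherwise.

Now fix $b$, use the representations in (C1), and put $o=\rho_b$. If $N_a$ is an $o$-interval, let $N_a'=N_a$. Otherwise, represent $N_a$ with $\ell_a<o<\rho_a$. There are two cases.

1. $\ell_a\ge\ell_b$. Let $N_a'=(o,\rho_a]$. The discarded part $(\ell_a,o]$ lies in $N^1_{ab}$.
2. $\ell_a<\ell_b$. By (C1) and (C2), we have $\ell_a<\ell_{b^+}\le o<\rho_a\le\rho_{b^+}$. Let $N_a'=(\ell_a,o]$. The discarded part $(o,\rho_a]$ lies in $N^2_{ab^+}$.

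Let $e=(g,j_b)$ and $e'=(g',j_{b^+})$, where $g\notin N_b$. If $g'\in N_{b^+}$, then $L^{ee'}\ge0$ by (13). If $g'\notin N_{b^+}$, then (14) gives

$$L^{ee'}\ge-\sum_a\pi_a\Big(x^{ee'}(N^1_{ab},j_a)+x^{ee'}(N^2_{ab^+},j_a)\Big).$$

Sum these bounds over $g\notin N_b$ and all $g'$. In the terms with $N^1_{ab}$, extend the sum to all $g'\in I$. In the terms with $N^2_{ab^+}$, extend it to all $g\in I$. This only weakens the bound. By (9), summing $z^{ee'}$ over all $g'$ gives $z^e$, and summing it over all $g$ gives $z^{e'}$. Therefore

$$\sum_{g\in I\setminus N_b}L^{(g,j_b)}\ge-\sum_a\pi_a\Bigg(\sum_{i\in N^1_{ab}}\mu(i,a,b)+\sum_{i\in N^2_{ab^+}}\mu(i,a,b^+)\Bigg).$$

Multiply by $\pi_b=\pi_{b^+}$ and sum over $b$. Since $b\mapsto b^+$ is a permutation, the right-hand sides add up to $-M$. Lemma 4 now applies. □

### 4.4 The general case

It remains to show that chained inequalities are all that we need.

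**Proposition 3** *If $z^*\in R$ violates a row form that satisfies (12), then it violates a chained row form that satisfies (12).*

**Proof.** The proof has four steps.

*Step 1: choosing a facet.* Introduce a real variable $v_a$ for each row, and define

$$K=\{(y,v)\in\mathbb R^S_+\times\mathbb R^{\mathcal A}:\ v_a\le1,\ v_a\le y(N_a)\ \ (a\in\mathcal A)\}.$$

Let $H$ be the convex hull of the points of $K$ with $y$ integral. It is a polyhedron [15], and it is full-dimensional. Put $v_a^*=x^*(N_a,j_a)$. By hypothesis, $(y^*,v^*)\in K\setminus H$. So this point violates an inequality that defines a facet $F$ of $H$.

Discarding the original coefficients, we write this inequality as $L:=\gamma+\beta^Ty-\pi^Tv\ge0$. In $H$ one may increase $y$ and decrease $v$ without bound, so $\beta,\pi\ge0$. The new coefficients satisfy (12).

For $\theta\ge0$, let $\psi(\theta)$ be the minimum of $L$ over the points of $K$ with $y(S)=\theta$. This function is convex. It is non-negative at integers, by part 1 of Lemma 2, and negative at $y^*(S)$. Hence $k<y^*(S)<k+1$ for some integer $k\ge0$, and $\psi$ is positive at all non-negative integers other than $k$ and $k+1$. It follows that $F$ is the convex hull of its points with $y(S)\in\{k,k+1\}$.

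The inequality $L\ge0$ is not valid for $K$. So $F$ lies neither in the bounding hyperplane of a constraint of $K$, nor in a hyperplane on which $y(S)$ is constant. Decomposing a relative interior point of $F$, we obtain points $(y^0,v^0),(y^1,v^1)\in F$ such that

$$y^0(S)=k,\qquad y^1(S)=k+1,$$

and no constraint of $K$ is tight at both.

We also have $k\ge1$. Otherwise $y^0=0$ and $v^0\le0$, which forces $\gamma=0$. Then (12), applied to unit vectors, gives $\beta_i\ge\sum_{a:\,i\in N_a}\pi_a$ for all $i$. This would make $L\ge0$ valid for $K$.

*Step 2: two identities.* The slacks of the constraints of $K$ are $y(N_a)-v_a$, $1-v_a$ and $y_i$. Since $\psi(k)=\psi(k+1)=0$, LP duality gives two expressions for $L$:

- a non-negative combination of slacks that vanish at $(y^0,v^0)$, plus $\eta^0\,(k-y(S))$;
- a non-negative combination of slacks that vanish at $(y^1,v^1)$, plus $\eta^1\,(y(S)-k-1)$.

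Evaluating them at $(y^*,v^*)$ shows that $\eta^0,\eta^1>0$. No slack has a positive multiplier in both.

Compare the coefficients of $v_a$. If $\pi_a=0$, neither slack of row $a$ occurs. If $\pi_a>0$, each expression uses exactly one of the two slacks, with multiplier $\pi_a$. Put $a$ in $\mathcal A^+$ if the first expression uses $y(N_a)-v_a$, and in $\mathcal A^-$ otherwise. Setting $v=0$, we get

$$\gamma+\beta^Ty=\sum_{a\in\mathcal A^+}\pi_ay(N_a)+\sum_{a\in\mathcal A^-}\pi_a+\sum_i\lambda_i^0y_i+\eta^0\,(k-y(S)), \tag{16}$$

$$\gamma+\beta^Ty=\sum_{a\in\mathcal A^+}\pi_a+\sum_{a\in\mathcal A^-}\pi_ay(N_a)+\sum_i\lambda_i^1y_i+\eta^1\,(y(S)-k-1), \tag{17}$$

where $\lambda^0,\lambda^1\ge0$ and $\lambda_i^0\lambda_i^1=0$ for all $i$.

A slack that vanishes at one of the two points is positive at the other. Therefore $y^0(N_a)<1<y^1(N_a)$ for $a\in\mathcal A^+$, and $y^1(N_a)<1<y^0(N_a)$ for $a\in\mathcal A^-$.

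*Step 3: a circulation.* For $h=0,1$, let $\phi^h:\mathbb Z\to\mathbb R$ satisfy $\phi^h(i)-\phi^h(i-1)=y^h_i$, with subscripts modulo $s$. These functions are non-decreasing, and $\phi^h(i+s)=\phi^h(i)+k+h$.

Form a digraph on the residues modulo $s$, with the steps listed below. Each walk lifts to a walk on $\mathbb Z$, and $\Delta^h$ denotes the change in $\phi^h$ along it.

| Step | Present when | Move | Flow | Changes |
|---|---|---|---|---|
| forward row | $a\in\mathcal A^+$ | $\ell_a\to\rho_a$ | $\pi_a$ | $\Delta^0<1<\Delta^1$ |
| backward row | $a\in\mathcal A^-$ | $\rho_a\to\ell_a$ | $\pi_a$ | $\Delta^0<-1<\Delta^1$ |
| forward short | $\lambda^0_i>0$ | $i-1\to i$ | $\lambda_i^0$ | $\Delta^0=0<\Delta^1$ |
| backward short | $\lambda^1_i>0$ | $i\to i-1$ | $\lambda_i^1$ | $\Delta^0<0=\Delta^1$ |

Comparing the coefficients of $y_i$ in (16) and (17) shows that the net forward flow over each facility is $\eta^0+\eta^1$. Since this is the same for $i$ and $i+1$, flow is conserved at node $i$. Decompose the flow into directed cycles with positive weights.

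No walk has $\Delta^0<0<\Delta^1$, because both functions are non-decreasing. So no walk consists of a forward row, zero or more short steps, and a backward row. Thus no cycle has rows of both kinds.

A cycle that winds $\omega$ times has $\Delta^0=\omega k$ and $\Delta^1=\omega(k+1)$. Every step has $\Delta^0<\Delta^1$, so $\omega\ge1$, and hence $\Delta^0>0$. Only forward rows can increase $\phi^0$, so every cycle contains one. We conclude that $\mathcal A^-=\emptyset$.

Finally, since $\lambda_i^0\lambda_i^1=0$, the short steps between two consecutive rows of a cycle all have the same direction.

*Step 4: the new rows.* For each cycle and each row $a$ on it, create a new row $b$. Its client is $j_a$, and its weight $\pi_b$ is the weight of the cycle. Its arc is $N_a$, extended by the forward short steps that immediately follow $a$ on the cycle. Let $b^+$ be the next new row on the same cycle. Keep $\beta$ and $\gamma$.

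Each new row still has $\Delta^0<1<\Delta^1$. As $k\ge1$, its length is less than $s$. The weights of the copies of $a$ sum to $\pi_a$, and arcs have only grown, so $z^*$ violates the new row form.

All forward short steps have been absorbed into new rows. So (16) gives $\gamma+\beta^Ty\ge\sum_b\pi_by(N_b)$ when $y(S)\le k$. For $y\ge0$ with $y(S)\ge k+1$, (17) gives $\gamma+\beta^Ty\ge\sum_b\pi_b$. Hence (12) holds.

Only backward short steps lie between $b$ and $b^+$. In the lifted walk, therefore, $\ell_{b^+}\le\rho_b$ and $\phi^1(\ell_{b^+})=\phi^1(\rho_b)>\phi^1(\ell_b)$. This proves (C1).

Suppose that (C2) fails for a new row $a$. Then

$$\phi^1(\rho_a)-\phi^1(\ell_a)\ge\phi^1(\rho_{b^+})-\phi^1(\ell_b)>2.$$

Start at $\ell_a$, and follow the cycle of $a$ to the end of the $k$th new row, counting $a$ as the first and going round again if necessary. This walk has $\Delta^0<k$, so it advances by less than $s$. It also has $\Delta^1>2+(k-1)=k+1$, so it advances by more than $s$. This contradiction proves (C2). □

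We are now ready for the main result.

**Theorem 3** *Every circular inequality that is valid for $P(m,n)$ is valid for $Q_2$. Thus, one LP with $\mathcal O(m^3n^3)$ variables and constraints solves, in strongly polynomial time, the separation problem for a family of valid inequalities that includes all valid circular inequalities, for all facility sets $S$ and all cyclic orders.*

**Proof.** The case $S=I$ was dealt with in Subsection 4.1. Otherwise, Lemma 1 gives (12). A point of $Q_2$ that violated the inequality would violate a chained row form satisfying (12), by Proposition 3. Proposition 2 rules this out. The algorithm is that of Proposition 1. □

We remark that the same family contains the 3-client inequalities. Indeed, by (7) and (9), a point of $Q_2$ is a convex combination of points of $R$ in which two of the three clients are assigned integrally. Given such a point, assign the third client $j$ to $i$ with probability $x_{ij}$, and open $i$. Open each other facility $g$ with probability $(y_g-x_{gj})/(1-x_{gj})$. This yields integer solutions whose mean agrees with the point on $y$ and on the three clients.

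## 5 Facets Missed by Unlinked Disjunctions

We now show that Theorems 2 and 3 cover facets that the algorithm in [10] does not.

Let $d\ge1$, $p=3d+1$, $m\ge p+1$ and $n\ge p$. Let $S=\{1,\dots,p\}$, in cyclic order. Choose integers $d_1,\dots,d_p\in\{1,\dots,d\}$ such that the map $j\mapsto j+d_j \pmod p$ is a single cycle of length $p$. The arcs $(j,j+d_j]$ then wind round $S$ some number $r\le d$ of times, so each facility of $S$ lies in exactly $r$ of them. Put $N_j=S\setminus(j,j+d_j]$, and consider

$$\sum_{j=1}^px(N_j,j)\le r\,y(S)+p-2r. \tag{18}$$

This is circular. It is also valid, being an AMIR inequality with $q=p-r$ and $k=1$. Large families of related facets appear in [11], but we give a direct proof of what we need.

**Proposition 4** *The inequality (18) defines a facet of $P(m,n)$. If $1\le\kappa\le r/2$, it is not valid for $D_\kappa$.*

**Proof.** The inequality is slack when all facilities are open. It is tight at the following integer solutions, in which any facilities outside $S$ may also be open.

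- **(A)** Exactly one facility $i\in S$ is open. It serves every client $j\le p$ with $i\in N_j$. The other clients are assigned arbitrarily.
- **(B)** Exactly two facilities of $S$ are open, at cyclic distance at least $d$. Each client $j\le p$ is served from $N_j$, which is possible because $d_j\le d$. The other clients are assigned arbitrarily.

Let $\alpha^Tx=\beta^Ty+\gamma$ hold at all of these solutions. Fix a facility $0\notin S$. Using (2), we may assume that $\alpha_{0j}=0$ for all $j$. The free choices in (A) then show that $\beta_g=0$ for $g\notin S$, and that $\alpha_{ij}=0$ unless $j\le p$ and $i\in N_j$.

By (B), $\alpha_{ij}=\alpha_{i'j}$ whenever $i,i'\in N_j$ are at cyclic distance at least $d$. Since $|N_j|\ge2d+1$, any two neighbouring elements of $N_j$ are at distances $d$ and $d+1$ from a third. So $\alpha_{ij}$ takes a single value $\pi_j$ on $N_j$.

Comparing the pairs $\{i,i+d+1\}$ and $\{i+1,i+d+1\}$ in (B) shows that $\beta$ takes a single value $\bar\beta$ on $S$. Comparing $i=j+d_j$ with $i+1$ in (A) gives $\pi_{j+d_j}=\pi_j$. So all the $\pi_j$ have a common value $\bar\pi$.

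Now (A) and (B) give $\bar\beta+\gamma=(p-r)\bar\pi$ and $2\bar\beta+\gamma=p\bar\pi$. Thus the equation is a multiple of the one defined by (18). This proves the first claim, and also shows that (2) defines the affine hull of $P(m,n)$.

For the second claim, let $|T|=\kappa$. Set $y_0=1$, set $y_i=1/(2d+1)$ for $i\in S$, and close all other facilities. Assign the clients in $T$, and the clients $j>p$, to facility $0$. Spread each remaining client $j$ evenly over $2d+1$ elements of $N_j$. This point lies in $D(T)$. It violates (18), since the left-hand side is at least $p-\kappa$ and the right-hand side is

$$\frac{r(3d+1)}{2d+1}+p-2r<p-\frac r2\le p-\kappa .$$

Let $\bar z$ be a relative interior point of the facet. The convex set $D(T)$ contains the facet and has points strictly on both sides of it. So it contains a neighbourhood of $\bar z$ in the affine hull of $P(m,n)$. The same is then true of the finite intersection $D_\kappa$, which therefore contains points that violate (18). □

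**Corollary 1** *Let $\kappa\ge1$, $m\ge6\kappa+2$ and $n\ge6\kappa+1$. Then at least $(6\kappa+1)!$ facet-defining strengthened circulant inequalities are valid for $Q_1$ but not for $D_\kappa$. In particular, $Q_1$ is strictly contained in $D_1$ when $m\ge8$ and $n\ge7$.*

**Proof.** Take $d=2\kappa$ and $d_j=d$ for all $j$. This is allowed because $d$ and $3d+1$ are coprime. Then $r=d$, and (18) is of the form (6) with $q=2d+1$. The $p!$ ways of matching the $p$ clients to the $p$ arcs give distinct facets. Now apply Theorem 2 and Proposition 4. □

Proposition 4 also yields facets with nested level sets. For example, take $d=3$ and the cycle $10,3,5,7,9,1,2,4,6,8$. Then $N_1$ contains $N_{10}$ and both facilities adjacent to it.

## 6 A Combinatorial Routine for Replicated Odd Cycle Inequalities

It is asked in [10] whether some family containing the replicated odd cycle inequalities can be separated without solving LPs. We give a partial answer. Our routine finds a violated valid inequality whenever a replicated odd cycle inequality is violated, but we do not claim that it is exact for a fixed larger family.

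For odd $p\geq 3$, the replicated odd cycle inequality can be written as

$$\sum_{h=1}^p\zeta_h\le\frac{p-1}2,\qquad\text{where }\ \zeta_h=\sum_{i\in S_h}\big(x(i,t_h)+x(i,t_{h+1})-y_i\big). \tag{19}$$

This stays valid if clients may repeat and only cyclically consecutive sets $S_h$ are required to be disjoint. Indeed, on $R$ we then have

$$\zeta_h+\zeta_{h+1}\le x(S_h,t_{h+1})+x(S_{h+1},t_{h+1})\le1, \tag{20}$$

and (19) follows by summing and rounding down.

**Theorem 4** *Let $n\ge3$ and $z^*\in R$. Using shortest paths, one can find in $\mathcal O(mn^4+n^7)$ time a valid inequality of this wider form whose slack at $z^*$ is no larger than that of any replicated odd cycle inequality.*

**Proof.** Put $w_i(j,j')=x^*_{ij}+x^*_{ij'}-y_i^*$. Let each facility $i$ rank the ordered pairs of distinct clients by $w_i$, with ties broken lexicographically.

Build a digraph whose nodes are the client triples in which consecutive terms differ. For each such quadruple $(j_1,j_2,j_3,j_4)$, include an edge from $(j_1,j_2,j_3)$ to $(j_2,j_3,j_4)$. Associate with this edge the set $U$ of facilities $i$ that have $w_i(j_2,j_3)>0$ and rank $(j_2,j_3)$ above both $(j_1,j_2)$ and $(j_3,j_4)$. Give the edge length $1-2\sum_{i\in U}w_i(j_2,j_3)$. The construction takes $\mathcal O(mn^4)$ time.

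A closed walk with $p$ edges gives a cyclic sequence $t_1,\dots,t_p$ of clients, together with sets $S_1,\dots,S_p$. Consecutive sets are disjoint, because the rankings are strict. The length of the walk is $\sum_h(1-2\zeta_h)$, evaluated at $z^*$, which is non-negative by (20). If $p$ is odd, the slack of (19) is $(\text{length}-1)/2$.

Now take any replicated odd cycle inequality, and consider the closed walk with the same clients. Facility $i$ contributes at most $\max\{0,\max_hw_i(t_h,t_{h+1})\}$ to the left-hand side of the given inequality. It contributes at least this much in the walk. This is because all its contributions there are positive, and it belongs to the set of its highest-ranked pair whenever that pair has positive value.

It therefore suffices to find a shortest closed walk with an odd number of edges. This is an all-pairs shortest-path problem in the bipartite double cover of the digraph. The cover has $\mathcal O(n^3)$ nodes, $\mathcal O(n^4)$ edges and no negative cycle, so Johnson's algorithm [12] solves the problem in $\mathcal O(n^7)$ time. □

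## 7 Conclusion

Linking the client disjunctions of [10] gives relaxations of polynomial size that imply every valid circular inequality for the SPLP. These inequalities include facets that unlinked disjunctions on a fixed number of clients do not imply.

Several questions remain. We do not know whether $Q_1$ already implies all valid circular inequalities. Nor do we know whether a similar result holds when the clients, rather than the facilities, are cyclically ordered. Finally, it would be useful to have a combinatorial routine for circulant inequalities with unbounded $q$, and to learn whether sparse versions of $Q_1$ are effective in a branch-and-cut code.
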